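# The Price of Hop Constraints in Random Spanning Trees with Fixed Numbers of Roots and Relevant Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the spanning version of the hop constrained tree problem with multiple roots on the complete graph with $n$ nodes and independent uniform costs in $[0,1]$. The numbers of roots and relevant nodes are fixed, either all roots are relevant or none is, and the hop limit satisfies $\ln n\ll H\ll n^{1/3}$. We prove that, with high probability, every feasible tree costs at least
$$(\kappa-o(1))\,\frac{\ln^2(n/H^3)}{8nH}$$
more than a minimum spanning tree, where $\kappa$ is explicit. The bound is sharp, including its constant. For every fixed $\eta>0$, a randomized polynomial-time algorithm attains this additional cost up to a factor $1+\eta$ with probability at least $1-\eta$, for large $n$. If only the path between two roots is constrained, a case singled out by Gouveia, Leitner and Ljubić, then $\kappa=1$.

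*Keywords:* Hop constraints, Spanning tree, Lower bounds, Probabilistic analysis

## 1. Introduction

Hop limits control the delay between servers and their clients, but they make a network more expensive. Gouveia, Leitner and Ljubić [11] proposed a framework with a set $R$ of roots, a disjoint set $T$ of terminals, and a set $T'\subseteq T\cup R$ of relevant nodes. A tree spanning $T\cup R$ is feasible if every relevant node is within $H$ edges of every root.

Their paper closes with the spanning variant $V=T\cup R$, $T'=R$, and asks whether it is polynomially solvable for two roots. It also calls for better bounds and good heuristics. When few nodes are relevant, most of the cost is that of a minimum spanning tree. The quantity to be determined is then the *price* $\mathrm{OPT}-\mathrm{MST}$ of the hop constraints.

We determine this price for $V=T\cup R$ on the complete graph with $n$ nodes and independent uniform costs in $[0,1]$. Let $T_0\subseteq T$ be the set of relevant terminals. Put $k=|R|\ge1$, $m=|T_0|$ and $r=k+m\ge2$. As in [11], there are two cases: $T'=T_0$, where we require $m\ge1$, and $T'=T_0\cup R$.

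In this model $\mathrm{MST}\to\zeta(3)$ [10], and the minimum spanning tree has diameter of order $n^{1/3}$ [1]. The price is therefore zero with high probability for $H\gg n^{1/3}$.

The closest earlier work is that of Angel, Flaxman and Wilson [4], who bound the depth of *all* nodes. For exponential costs and our range of $H$, their construction has expected additional cost $O(H^{-1/2})$. Inserting shortest paths gives the better bound $O(\ln n/n)$ for our problem, by results of Janson [12]. Aldous, Bordenave and Lelarge [2] study a different perturbation, in which a fixed fraction of the tree edges must change. We know of no earlier nontrivial lower bound on the price.

*Our Contribution.* We prove the following theorem.

**Theorem 1.1.** *Let $k$ and $m$ be fixed, $H/\ln n\to\infty$ and $H/n^{1/3}\to0$. Put*
$$\kappa=\begin{cases}\dfrac{2(r-1)^2}{r}&\text{if }T'=T_0\cup R\text{ and }k>m,\\[2mm]\left(\sqrt k+\sqrt m-\dfrac1{\sqrt{\min\{k,m\}}}\right)^2&\text{otherwise.}\end{cases}$$
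*Then, with high probability,*
$$\mathrm{OPT}-\mathrm{MST}=(\kappa+o(1))\,\frac{\ln^2(n/H^3)}{8nH}.$$
*For every fixed $\eta>0$, a randomized polynomial-time algorithm finds a feasible tree of cost at most $\mathrm{MST}+(1+\eta)(\mathrm{OPT}-\mathrm{MST})$ with probability at least $1-\eta$, for all large $n$.*

The probability includes the choice of the costs. The theorem makes no claim about worst-case complexity.

The order of magnitude is suggested by distances in barely supercritical random graphs [9], and a factor $r-1$ also governs random Steiner trees [7]. We use Poisson weighted trees [3] and the first-moment and embedding arguments for branching random walks [6]. The main new step is to account for the tree edges that an inserted path makes unnecessary. This leads to an integral operator with an explicit approximate eigenfunction, which yields the constant $8$.

*Outline of the Paper.* The rest of this section collects preliminaries. Section 2 analyzes a single path. Section 3 proves the lower bound, and Section 4 gives the matching construction. Section 5 concludes.

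### 1.1. Preliminaries

*Notation.* We multiply all costs by $n$ and call the results *weights*. Put $L=\ln(n/H^3)$, so that $L\to\infty$ and $L/H\to0$. We abbreviate "with probability $1-o(1)$" by *whp* and omit roundings of large numbers.

The weighted graph formed by the edges of weight at most $\lambda$ is $G_\lambda$. Its largest component has node set $C(\lambda)$. The minimum spanning tree is $\mathcal M$. The *excess* of a spanning tree is its weight minus that of $\mathcal M$. For a forest $F$, let $\Delta(F)$ be the least excess of a spanning tree containing $F$. The components of $F\cap G_\lambda$, on the nodes of $F$, are its *segments at level* $\lambda$.

Let $s_1,\dots,s_r$ be the nodes of $R\cup T_0$. By symmetry we may choose them independently and uniformly, since they are then distinct whp. An algorithm simulates this by relabeling the nodes at random.

**Lemma 1.** *For a tree $F$, let $\nu_\lambda(F)$ be its number of segments minus the number of components of $G_\lambda$ that it meets. Then $\Delta(F)=\int_0^\infty\nu_\lambda(F)\,d\lambda$, and this excess is attained inside $F\cup\mathcal M$. If a forest is partitioned into edge sets $F_1,F_2$, then $\Delta(F_1\cup F_2)\ge\Delta(F_1)+\Delta(F_2)$.*

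*Proof.* Started from a forest $F$, Kruskal's algorithm adds only edges of $\mathcal M$. Exactly $\operatorname{comp}(G_\lambda\cup F)-1$ of them are heavier than $\lambda$, where $\operatorname{comp}$ counts components. Hence
$$\Delta(F)=\int_0^\infty\Big(|F\setminus G_\lambda|-\big[\operatorname{comp}(G_\lambda)-\operatorname{comp}(G_\lambda\cup F)\big]\Big)d\lambda .$$
For a tree, the integrand equals $\nu_\lambda(F)$. The bracket is a matroid rank function and is therefore subadditive. □

Let $\theta(\lambda)$ be the survival probability of a Poisson branching process with mean $\lambda$. Let $\pi_d(\lambda)$ be its probability of reaching generation $d$. We use $\theta(1+u)\sim2u$ as $u\downarrow0$, together with
$$\theta(\lambda)\ge1-\lambda^{-2}\quad(\lambda\ge1),\qquad \pi_d(\lambda)\le2(\lambda-1)_++2/d.\tag{1}$$
The first bound follows from $\lambda-1/\lambda\ge2\ln\lambda$. For the second, $\pi_{d+1}=1-e^{-\lambda\pi_d}$ gives $1/\pi_{d+1}\ge1/(\lambda\pi_d)+1/2$. Thus $\pi_d\le2/\sum_{j<d}\lambda^{-j}$, which implies the claim.

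We also use the following form of the tail bounds of Bollobás and Riordan [8].

**Fact.** *Suppose that $u=O(1)$, $\omega\to\infty$ and $\omega=O(\sqrt{u^3n})$. Except with probability $\exp(-\Omega(\omega^2))$, the size of $C(1+u)$ differs from $\theta(1+u)n$ by at most $\omega\sqrt{n/u}$, and every other component of $G_{1+u}$ has at most $\omega\sqrt{n/u}$ nodes.*

Since the Fact holds for all such sequences, it can be applied uniformly over a grid of levels. The next two lemmas are proved in the Appendix.

**Lemma 2.** *Let $u^3n\to\infty$ and $u\le L^2$. Let $Q_i$ be the path in $\mathcal M$ from $s_i$ to its nearest node $a_i\in C(1+u)$. We call $a_i$ the entry node of $s_i$ at level $1+u$.*

*(a) Whp the $a_i$ are distinct. Moreover, $u|Q_i|$ is bounded in probability.*

*(b) Given $G_{1+u}$, the law of $(a_1,\dots,a_r)$ is invariant under permutations of $C(1+u)$.*

*(c) If $\delta=o(u)$, then whp every spanning tree of excess at most $\delta$ contains all $Q_i$.*

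**Lemma 3.** *Put $\Lambda=1+L^3/H$. Except with probability $e^{-L^4}$, thresholds $\tau(v)$ can be assigned to the nodes so that the following holds for all $\lambda\le\Lambda$. The nodes with $\tau(v)\le\lambda$ lie in one component of $G_\lambda$, and the fraction of nodes with $\tau(v)>\lambda$ is at most $(1+2/H)^2\lambda^{-2}$.*

## 2. A Model for a Single Path

Consider a path $v_0,\dots,v_h$ with edge weights $w_1,\dots,w_h$. Its nodes have independent thresholds $\tau_i\ge1$ with $\Pr(\tau_i>\lambda)=\lambda^{-2}$ for $\lambda\ge1$. Let $\mu_h$ be the product of this law and Lebesgue measure on the weights in $[0,\infty)^h$. We write $\mu_h^\sigma$ when $\tau_0$ is fixed to a value $\sigma\ge1$.

A segment is *marked* at level $\lambda$ if it contains a node with threshold at most $\lambda$. Marked segments represent those that belong to the giant component. Let $g(\lambda)$ be their number, and put
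$$\Gamma^*=\int_0^\infty(g(\lambda)-1)_+\,d\lambda .$$
Let $\Gamma$ be the integral of the number of marked segments that avoid $v_h$.

Define $\sigma_0=\tau_0$ and $\sigma_i=\min\{\tau_i,\max\{w_i,\sigma_{i-1}\}\}$. A marked segment ends at $v_{i-1}$ exactly when $\sigma_{i-1}\le\lambda<w_i$. Consequently,
$$\Gamma=\sum_{i=1}^h(w_i-\sigma_{i-1})_+,\qquad\text{and}\qquad w_i,\sigma_i\le\sigma_0+\Gamma\ \text{ for all }i.\tag{2}$$

**Lemma 4.** *For $\varepsilon>0$, put $\varphi(\sigma)=\sigma-1+\varepsilon$. Then*
$$\int e^{-\Gamma/\varepsilon}\varphi(\sigma_h)\,d\mu_h^\sigma\le(1+2\varepsilon)^h\varphi(\sigma).\tag{3}$$
*If $\sigma=1$, $h=\ell/\varepsilon$ with $\ell$ fixed, and $\varepsilon\to0$, then the left side is $(1+o(1))\varepsilon e^{2\ell}$.*

*Proof.* For $t\ge1$, put
$$\psi(t)=\mathbb E\,\varphi(\min\{\tau_1,t\})=\varepsilon+1-1/t=\varphi(t)-(t-1)^2/t .$$
Starting from the state $\sigma$, integration over one edge and one threshold gives
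$$\sigma\psi(\sigma)+\int_0^\infty e^{-y/\varepsilon}\psi(\sigma+y)\,dy=(1+2\varepsilon)\varphi(\sigma)-\int_0^\infty e^{-y/\varepsilon}\frac{(\sigma-1+y)^2}{\sigma+y}\,dy .$$
The last integral lies between $0$ and $2\varepsilon\varphi(\sigma)^2$. Induction proves (3).

Now let $\sigma_0=1$. By (2), on a path with $i\le h$ edges we have $e^{-\Gamma/\varepsilon}\varphi(\sigma_i)^2=O(\varepsilon^2)e^{-\Gamma/(2\varepsilon)}$. By (3) with $2\varepsilon$, the integral of $e^{-\Gamma/(2\varepsilon)}$ is at most $e^{4\ell}$. Each induction step thus loses $O(\varepsilon^3)$, and the total loss is $O(\varepsilon^2)$. □

The next lemma says, in both directions, that paths with $h$ edges and cost $D$ have measure about $\exp\sqrt{8hD}$.

**Lemma 5.** *(a) For fixed $a,b>0$ and all $h\le aH$,*
$$\mu_h\big(\max_i w_i\le\Lambda,\ \Gamma^*\le bL^2/H\big)\le\exp\big(\sqrt{8ab}\,L+o(L)\big).$$

*(b) For all $\alpha,\eta>0$ there is $\ell>0$ such that, for small $\varepsilon$ and $h=\ell/\varepsilon$,*
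$$\mu_h^1\big(\Gamma\le(\alpha^2/8+\eta)\ell\varepsilon\big)\ge e^{(\alpha-\eta)\ell}.$$

*Proof.* (a) Put $\varepsilon=\sqrt{b/(2a)}\,L/H$. Configurations in which all thresholds exceed $\Lambda$ contribute at most $\Lambda^h\Lambda^{-2(h+1)}\le1$.

Otherwise, let $v_j$ have the least threshold. Then $\Gamma^*$ is the sum of the values $\Gamma$ of the two subpaths directed towards $v_j$. These values depend on disjoint sets of variables, and neither depends on $\tau_j$. They do not change if the first threshold of each subpath is truncated at $\Lambda$. We sum over $j$ and retain only the condition $\tau_j\le\Lambda$. By (3), the integral of $e^{-\Gamma^*/\varepsilon}$ over these configurations is at most
$$(h+1)(1-\Lambda^{-2})\,(\varphi(\Lambda)/\varepsilon)^2\,e^{2\varepsilon h}\le L^{O(1)}e^{2\varepsilon aH}.$$
Multiplying by $\exp(bL^2/(H\varepsilon))$ proves (a).

(b) Replacing $\varepsilon$ by $\alpha\varepsilon/4$ reduces the claim to $\alpha=4$. Put $X=\Gamma/\varepsilon$. Lemma 4 and (2) give
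$$\int(1+X)e^{-X}d\mu_h^1\ge(1-o(1))e^{2\ell},\qquad\int e^{-\beta X}d\mu^1_h\le e^{2\ell/\beta}\quad(\beta>0).$$
Fix $0<\xi<1$, put $t=\xi/8$, and let $\ell\ge1/t$. Using $\beta=1+t$ and $\beta=1-t$, the ranges $X<(2-\xi)\ell$ and $X>(2+\xi)\ell$ contribute to the first integral at most
$$(1+3\ell)e^{(t(2-\xi)+2/(1+t))\ell}\quad\text{and}\quad(1+3\ell)e^{(-t(2+\xi)+2/(1-t))\ell}.$$
Both exponential rates are smaller than $2$. For large $\ell$, the remaining range therefore contributes at least $e^{2\ell}/2$. Its measure is at least $e^{(4-\xi)\ell}/(2+6\ell)$. Taking $\xi<\eta$ and $\ell$ large proves (b). □

## 3. The Lower Bound

**Theorem 3.1.** *Under the assumptions of Theorem 1.1, whp every feasible tree has excess at least $(\kappa-o(1))L^2/(8H)$.*

We first bound the cost of connecting the entry nodes and then apply the hop limits. Throughout this section, the entry nodes are taken at level $\Lambda=1+L^3/H$.

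### 3.1. Trees Connecting the Entry Nodes

A *connector* of a node set is a tree that contains the set and has no leaves outside it. Splitting a connector at these nodes and at all nodes of degree at least three gives its *key paths*.

**Lemma 6.** *Fix $A,\eta>0$ and $j\ge2$ of the indices $1,\dots,r$. Whp every connector $F\subseteq G_\Lambda$ of the corresponding entry nodes with $|F|\le AH$ and $\Delta(F)\le AL^2/H$ satisfies*
$$\sum_{P\text{ key path of }F}\sqrt{8|P|\Delta(P)}\ \ge\ (j-1-\eta)L.$$

*Proof.* We count the violating connectors of all $j$-tuples of nodes. A connector has at most $2j-3$ key paths, so there are $O(H^{2j-3})$ choices for its shape and path lengths.

Round the values $|P|/H$ and $\Delta(P)H/L^2$ up to positive numbers $a_P,b_P$ on a sufficiently fine fixed grid. This leaves $O(1)$ choices. For a violating connector they satisfy $\sum_P\sqrt{8a_Pb_P}\le j-1-\eta/2$. Fix all these choices and a copy $F$ of the resulting tree in the complete graph.

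Obtain new weights $w'$ by resampling the edges of $F$. Then $w'$ has the original law and is independent of the original weights on $F$. The event that all resampled weights exceed $\Lambda$ is independent of the original graph and has probability $1-o(1)$. We may therefore require it, at the expense of a factor two. On this event $G'_\lambda\subseteq G_\lambda$ for all $\lambda\le\Lambda$.

Suppose that Lemma 3 supplies thresholds for $w'$. At each level, all marked segments then lie in one component of $G_\lambda$. By Lemma 1, $\Delta(P)$ is at least the value $\Gamma^*$ of the path formed by the interior nodes of $P$.

Condition on $w'$, and enlarge the sum over copies of $F$ to all $n^{|F|+1}$ maps of its nodes into $V$. The thresholds become independent samples from their empirical law. Each edge weight has density $1/n$, so one factor $n$ remains.

Increasing a threshold cannot increase $\Gamma^*$. Hence, by Lemma 3, we may use the threshold law of Section 2 after dividing all weights by $1+2/H$. This costs a factor $(1+2/H)^{AH}=O(1)$. The interiors of the key paths are disjoint, and their end edges contribute $\Lambda^{O(1)}=e^{o(L)}$. By Lemma 5(a), the expected count is at most
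$$n\exp\big((j-1-\eta/2)L+o(L)\big).$$
The exceptional weights $w'$ add only $O(n\Lambda^{AH}e^{-L^4})=o(n)$.

Whp $|C(\Lambda)|\ge2n/H$. By Lemma 2(b), each tuple of distinct nodes is then the tuple of entry nodes with conditional probability at most $(H/n)^j$. Since $H^{2j-3}\cdot n\cdot(H/n)^j=e^{-(j-1)L}$, the probability of a violation tends to zero. □

### 3.2. Applying the Hop Limits

*Proof of Theorem 3.1.* Put $\delta=\kappa L^2/H=o(\Lambda-1)$. It suffices to consider feasible trees $\mathcal T$ of excess at most $\delta$. By Lemma 2, whp all such trees contain the paths $Q_i$, which have $o(H)$ edges. The entry nodes therefore obey the hop constraints with a limit $H'=(1+o(1))H$.

Let $F$ be their connector in $\mathcal T$. Whp $C(\Lambda-\delta)$ contains a fraction $1-o(1)$ of $C(\Lambda)$, and hence contains all $a_i$ by Lemma 2(b). Each edge of $F$ can then be exchanged in $\mathcal T$ for an edge of weight at most $\Lambda-\delta$. No exchange saves more than $\delta$, so $F\subseteq G_\Lambda$.

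Let $F_1$ be the connector of the entry nodes of the roots, and let $F_2=F\setminus F_1$. We use the usual center argument, cf. [13]. Let $2\rho H'$ be the diameter of $F_1$, and let $z$ be the midpoint of a longest path in $F_1$. Every node $v$ has distance $\operatorname{dist}(v,z)+\rho H'$ from one end of that path. Therefore
$$|F_1|\le k\rho H',\qquad|F_2|\le m(1-\rho)H'.\tag{4}$$

Put $X_i=\sqrt{8|F_i|\Delta(F_i)}/L$. Every key path of $F$ lies in $F_1$ or in $F_2$. Lemmas 1 and 6 and the Cauchy–Schwarz inequality give
$$X_1\ge k-1-o(1),\qquad X_1+X_2\ge r-1-o(1).\tag{5}$$

If $T'=T_0\cup R$ and $k>m$, then $\rho\le1/2$, and (4) yields $|F|\le rH'/2$. Thus $r-1-o(1)\le\sqrt{4rH'\Delta(F)}/L$, as required.

Otherwise we may assume $k\le m$, because for $T'=T_0$ the sets $R$ and $T_0$ play symmetric roles. Then (4) and (5) imply
$$\sqrt\kappa-o(1)\le\frac{X_1}{\sqrt k}+\frac{X_2}{\sqrt m}\le\frac{\sqrt{8\rho H'\Delta(F_1)}+\sqrt{8(1-\rho)H'\Delta(F_2)}}{L}\le\frac{\sqrt{8H'\Delta(F)}}{L}.$$
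Since $\mathcal T$ has excess at least $\Delta(F)$, the theorem follows. □

## 4. A Matching Construction

The following theorem is proved through Lemmas 7–9.

**Theorem 4.1.** *Let $H$ be as in Theorem 1.1. Fix $\eta>0$, numbers $\alpha_i>0$, and numbers $x_i\in(0,1)$ with $\sum_{i=1}^rx_i>r-1$. With probability at least $1-\eta-o(1)$, a randomized polynomial-time algorithm finds a spanning tree such that*

- *its excess is at most $(\sum_i\alpha_ix_i/8+\eta)L^2/H$, and*
- *some node is within $(x_i/\alpha_i+\eta)H$ edges of $s_i$ for every $i$.*

*Proof of Theorem 1.1.* Theorem 3.1 gives the lower bound. For the upper bound, use the parameters of Table 1, again assuming $k\le m$ when $T'=T_0$.

**Table 1:** Parameters of the construction.

| Case | Nodes | $x_i$ | $\alpha_i$ |
|---|---|---|---|
| $k\le m$ | roots | $1-1/k$ | $\sqrt{\kappa/k}$ |
| $k\le m$ | relevant terminals | $1$ | $\sqrt{\kappa/m}$ |
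| $k>m$, $T'=T_0\cup R$ | all | $1-1/r$ | $2(1-1/r)$ |

In both cases $\sum x_i=r-1$ and $\sum\alpha_ix_i=\kappa$. For each constrained pair, the two ratios $x_i/\alpha_i$ sum to at most one. Perturb the $x_i$ slightly to meet the assumptions of Theorem 4.1, and increase the $\alpha_i$ slightly so that these sums are smaller than one. Theorem 4.1 with small $\eta$ now applies. □

It suffices to prove Theorem 4.1 for small $\eta$, with errors $O(\eta)$. Put
$$\varepsilon=L/H,\qquad N=\varepsilon^3n=L^3e^L,\qquad d=3/(\eta\varepsilon).$$
We choose constants in the following order.

1. Let $\ell_i^0$ be given by Lemma 5(b) for $\alpha_i$ and $\eta$.
2. Let $K$ exceed $1/\eta$ and all numbers $(\alpha_i^2/8+\eta)\ell_i^0$.
3. Let $\ell_i$ be a large multiple of $\ell_i^0$, and put $b_i=e^{(\alpha_i-3\eta)\ell_i}$.
4. Let $B$ be large, and then let $A\ge B$ be large.

Constants implicit in $O(1/B)$ and $O(B^{-1/2})$ do not depend on $B$ or $A$.

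Set $\lambda_*=1+K\varepsilon$. An edge is *light* if its weight is at most $1-\varepsilon$. It is a *link* if its weight lies in $(\lambda_*,\lambda_*+\varepsilon]$. Whp $G_{\lambda_*}$ has maximum degree at most $\ln n$, and the algorithm gives up if it sees a larger degree.

### 4.1. Local Explorations

Every node is *fresh*, *pending* or *processed*. Initially all nodes are fresh. Processing a node reveals all its edges in $G_{\lambda_*}$, and its fresh neighbors become its pending children.

A *probe of depth $t$* declares some fresh start nodes pending and grows a forest from them in breadth-first order. It processes all its nodes of depth at most $t$, and also every node that it reaches by a light edge. It is *aborted* if it finds an edge to an already pending node, has processed $L/\varepsilon^2$ nodes, or has more than $L/\varepsilon$ pending nodes of its own. Otherwise it is *completed*. Since $\ln n\le L/\varepsilon$, each probe leaves at most $2L/\varepsilon$ pending nodes.

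An *ideal probe* follows the same rules on independent Poisson trees. In these trees, the weights of the child edges at each node form a Poisson process of rate one on $[0,\lambda_*]$.

**Lemma 7.** *Consider a probe of depth $O(1/\varepsilon)$ with $z\le B/\varepsilon$ start nodes. Condition on the history of at most $e^L$ earlier probes.*

*(a) The probe is aborted with probability $o(z\varepsilon)$. The same holds for the ideal probe.*

*(b) Every set of completed outcomes, viewed as weighted forests without node labels, has at least $1-o(1)$ times its ideal probability.*

*Proof.* (a) The expected number of nodes at each depth up to that of the probe is $O(z)$. Each node has at most $1/\varepsilon$ descendants along light edges in expectation. Thus $O(z/\varepsilon)$ nodes are processed in expectation.

Processing a node increases the number of pending nodes by at most $K\varepsilon$ in expectation. The expected final number of pending nodes is therefore $O(z)$. By Markov's inequality, a size limit is reached with probability $O(z\varepsilon/L)$.

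There are $O(e^LL/\varepsilon)$ pending nodes in total. An edge to one of them is found with probability $O(ze^LL/(\varepsilon^2n))=O(z\varepsilon/L^2)$.

(b) Let the outcome have $p$ processed and $q$ pending nodes, and let the history have $p_0$ and $q_0$. The ratio of the true density of the outcome to its ideal density is at least
$$e^{\lambda_*p}\,(1-\lambda_*/n)^{\sum_{i=1}^p(n-p_0-i)}\prod_{i=1}^{p+q}\Big(1-\frac{p_0+q_0+i}{n}\Big).$$
Put $s=p_0+q_0+p+q$. Since $\lambda_*\ge1$, the logarithm of this expression is at least
$$-\frac{pq_0+qs}{n}-O\Big(\frac{(p+q)s^2}{n^2}+\frac pn\Big).$$
We have $p\le L/\varepsilon^2$, $q\le L/\varepsilon$, $q_0=O(e^LL/\varepsilon)$ and $s=O(e^LL/\varepsilon^2)$. All terms are therefore $O(1/L)$. □

In a completed probe, consider the path from a start node to a processed node. A segment of this path at level $\lambda\le\lambda_*$ is *closed* if the probe has processed its entire component of $G_\lambda$. That component is then a subtree of the probe and contains no other segment of the path.

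The *charge* of the path is the integral over $[0,\lambda_*]$ of the number of segments that are not closed. Below level $1-\varepsilon$, all segments are closed.

**Lemma 8.** *Ideal probes have the following properties.*

*(a) Take $B/\varepsilon$ start nodes and depth $\ell_i/\varepsilon+d$. With probability $1-O(1/B)$, the probe is completed and processes at least $4b_iB/\varepsilon^2$ nodes whose paths have at most $(\ell_i+1)/\varepsilon$ edges and charge at most $(\alpha_i^2/8+2\eta)\ell_i\varepsilon$.*

*(b) Take one start node and depth $(A+1)/\varepsilon$. With probability at least $(1-O(1/B))2K\varepsilon$, the probe is completed and processes at least $2B/\varepsilon^2$ nodes of depth between $A/\varepsilon$ and $(A+1)/\varepsilon$ whose paths have charge $o(\varepsilon L)$.*

*Proof.* By Lemma 7(a), we may ignore the size limits. In a Poisson tree, each of the first $O(1/\varepsilon)$ generation sizes has second moment $O(1/\varepsilon)$. Their sum thus has second moment $O(\varepsilon^{-3})$.

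(a) We drop the index $i$ and put $h=\ell/\varepsilon$. Consider downward paths $v_0,\dots,v_h$ from a given start node, continued by between $1$ and $1/\varepsilon$ light edges. By the Mecke formula, their expected number is obtained by integrating over their weights, with independent Poisson trees attached to the path nodes. The light continuation contributes the factor $\sum_{j=1}^{1/\varepsilon}(1-\varepsilon)^j\ge1/(2\varepsilon)$.

Call $v_j$ *deep* at level $\lambda$ if its attached tree reaches depth $d$ using weights at most $\lambda$. For $\lambda\ge1-\varepsilon$, a segment containing neither $v_h$ nor a deep node is closed. By (1), a node is deep at level $\lambda\le\lambda_*$ with probability at most
$$2(\lambda-1)_++2/d\ \le\ 3/d+(1-3/d)(1-\lambda^{-2})_+ .$$
We can therefore couple the nodes independently with the model of Section 2. A node is exceptional with probability $3/d$. Otherwise it is not deep below its threshold $\tau_j$. With probability $(1+o(1))e^{-\eta\ell}$, none of $v_0,\dots,v_h$ is exceptional. The charge is then at most $\Gamma+(K+1)\varepsilon$.

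Split $v_0,\dots,v_h$ into blocks of $\ell^0/\varepsilon$ edges. Lowering the first threshold of each block to $1$ can only increase $\Gamma$. Applying Lemma 5(b) to every block gives a set of measure at least $e^{(\alpha-\eta)\ell}$ on which $\Gamma\le(\alpha^2/8+\eta)\ell\varepsilon$. By (2) and the choice of $K$, all weights in this set are at most $\lambda_*$.

For large $\ell$, each start node thus yields in expectation at least $e^{(\alpha-2\eta)\ell}/(3\varepsilon)\ge8b/\varepsilon$ suitable nodes. The start nodes are independent, so Chebyshev's inequality proves (a).

(b) Let $Z$ be the size of generation $A/\varepsilon$, and write $\theta=\theta(\lambda_*)\sim2K\varepsilon$. Since $\mathbb E(1-\theta)^Z=1-\theta$, inequality (1) gives
$$\mathbb E\big[(1-\theta)^Z;\,Z>0\big]=\Pr(Z>0)-\theta\le(2/A+o(1))\varepsilon .$$
For large $A$, it follows that $\Pr(0<Z<6B/\varepsilon)\le3e^{13KB}\varepsilon/A\le\varepsilon/B$. Thus $Z\ge6B/\varepsilon$ with probability at least $\theta-\varepsilon/B$. Given this event, Chebyshev's inequality shows that the next $1/\varepsilon$ generations contain at least $3B/\varepsilon^2$ nodes with probability $1-O(1/B)$.

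Up to depth $(A+1)/\varepsilon$, the expected number of nodes whose paths have more than $\sqrt L$ non-light edges is $O(1/(\varepsilon\sqrt L))$. There are more than $B/\varepsilon^2$ such nodes only with probability $o(\varepsilon)$. Every other path has charge at most $(\sqrt L+1)(K+1)\varepsilon$. □

### 4.2. Joining the Paths

A *hub* is a tree component of $G_{1-\varepsilon}$ with at least $\varepsilon^{-2}$ nodes and diameter at most $\sqrt L/\varepsilon=o(H)$.

**Lemma 9.** *Whp there are $\Omega(N)$ hubs.*

*Proof.* By Cayley's and Stirling's formulas, the expected number of tree components of order $j\in[\varepsilon^{-2},2\varepsilon^{-2}]$ is $\Theta(nj^{-5/2})$. These expectations sum to $\Theta(N)$.

For orders $j$ and $j'$, the expected number of ordered pairs of distinct tree components is at most the product of the two expectations times $(1-j/n)^{j'}(1-(1-\varepsilon)/n)^{-jj'}\le1$. The variance of the total is thus at most its mean. Each component is a uniform tree on its nodes, with expected diameter $O(1/\varepsilon)$ [14]. Chebyshev's and Markov's inequalities finish the proof. □

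*Proof of Theorem 4.1.* A *port set* consists of $2B/\varepsilon^2$ nodes supplied by Lemma 8. Given nodes $a_1,\dots,a_r$, the algorithm performs three steps.

1. For each $i$, run the probe of Lemma 8(b) from $a_i$. Its port set forms generation $0$ for $i$.
2. For each $i$, construct generations $g=1,\dots,x_iL/\ln b_i$. For each port set of generation $g-1$, find $B/\varepsilon$ fresh nodes joined to it by links, and run the probe of Lemma 8(a) from them. A successful attempt supplies $2b_i$ disjoint port sets. Keep $b_i^g$ port sets in total.
3. Find a hub that is not entirely processed and has a link to the last generation of every $i$.

These steps use $O(\sum_ie^{x_iL})\le e^L$ probes and take polynomial time.

*Length and cost.* On success, trace the paths back from the hub to the $a_i$. Together with the hub they form a tree $F$, to which each probe contributes at most one path. A completed probe processes entire components of light edges, so the hub is disjoint from these paths.

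At levels up to $\lambda_*$, the closed segments and the segments of the hub lie in pairwise different components. Between $\lambda_*$ and $\lambda_*+\varepsilon$, the value $\nu_\lambda(F)$ is at most the number of links. By Lemma 1, $\Delta(F)$ is at most the sum of the charges plus $\varepsilon$ for each link.

Branch $i$ has $x_iL/((\alpha_i-3\eta)\ell_i)$ generations. It therefore has at most $(x_i/\alpha_i+O(\eta))H$ edges and contributes at most $(\alpha_ix_i/8+O(\eta))L^2/H$ to this bound.

*Success of Steps 2 and 3.* Suppose that Step 1 has succeeded. Testing pairs of processed and fresh nodes for links reveals nothing about pairs of unprocessed nodes, so Lemma 7 remains applicable. The number of fresh nodes linked to a port set is binomial with mean $(2+o(1))B/\varepsilon$. By Lemmas 7 and 8, each attempt fails with conditional probability at most $f=O(1/B)$. More than half of $t$ attempts fail with probability at most $(4f)^{t/2}$. Summing over the generations, Step 2 fails with probability $O(B^{-1/2})$.

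Now reveal $G_{\lambda_*}$. Let $\mathcal G$ be the event that Lemma 9 and the degree bound hold and that $|C(\lambda_*)|\ge\varepsilon n$. This event holds whp. At most $Le^L=o(N)$ hubs are entirely processed, so on $\mathcal G$ there remain $\Omega(N)$ candidates.

Between a candidate and the last generation of $i$, at least $e^{x_iL}\varepsilon^{-4}$ pairs are absent from $G_{\lambda_*}$. None has been tested for being a link, and each is a link independently with probability at least $\varepsilon/n$. The candidates therefore succeed independently, each with probability at least $\prod_i(e^{x_iL}/(2N))$. The expected number of successes is at least
$$\exp\Big(\big(\textstyle\sum_ix_i-r+1\big)L-O(\ln L)\Big)\to\infty .$$
On $\mathcal G$, Step 3 thus fails with conditional probability $o(1)$.

*Uniform start nodes.* First let the $a_i$ be independent and uniform in $V$. Call index $i$ *alive* if $a_i$ is not fresh, or if its first probe is aborted or reaches depth $A/\varepsilon$. On $\mathcal G$, the condition $a_i\in C(\lambda_*)$ forces $i$ to be alive.

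The probe is dominated by a Poisson branching process with mean $\lambda_*+O(1/n)$, and $a_i$ is fresh with probability $1-o(\varepsilon)$. By (1) and Lemma 7(a), index $i$ is alive with conditional probability at most $(1+O(1/B))2K\varepsilon$. By Lemmas 7(b) and 8(b), its probe succeeds with conditional probability at least $(1-O(1/B))2K\varepsilon$. Success implies being alive. Together with the bounds for Steps 2 and 3, this gives
$$\Pr\big(\mathcal G,\ a_1,\dots,a_r\in C(\lambda_*),\ \text{failure}\big)=O(B^{-1/2}\varepsilon^r).\tag{6}$$

*Entry nodes.* Finally, take the $a_i$ to be the entry nodes at level $\lambda_*+\varepsilon$. By Lemma 2(b) and the Fact, they all lie in $C(\lambda_*)$ with probability at least $1-r/(K+1)-o(1)$.

Failure depends only on the tuple and on $G_{\lambda_*+\varepsilon}$. By (6), the expected number of failing tuples in $C(\lambda_*)^r$, counted on $\mathcal G$, is $O(B^{-1/2}(\varepsilon n)^r)$. By Lemma 2(b), each tuple of distinct nodes has conditional probability $O((\varepsilon n)^{-r})$. The total failure probability is therefore at most $r\eta+O(B^{-1/2})+o(1)$.

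Complete $F$ by Kruskal's algorithm. All nodes of $F$ lie in $C(\lambda_*+\varepsilon)$, which spans a subtree of $\mathcal M$. The edges of the $Q_i$ are thus bridges of $F\cup\mathcal M$ and belong to the resulting tree. By Lemma 2(a), whp they add only $o(H)$ hops. □

## 5. Conclusions

For uniform random costs, fixed numbers of roots and relevant nodes, and $\ln n\ll H\ll n^{1/3}$, we determined the price of the hop constraints in both spanning variants. No method can improve its leading constant, and a polynomial-time construction comes arbitrarily close to it.

The result also gives a benchmark for relaxations. It would be interesting to know which fraction of the price is captured when the layered graph models of [11] are adapted to these variants. The boundary ranges $H=\Theta(\ln n)$ and $H=\Theta(n^{1/3})$, and growing numbers of roots, are not covered here.

## Appendix

*Proof of Lemma 2.* We begin with (b). The set $C=C(1+u)$ spans a subtree of $\mathcal M$. The remaining edges of $\mathcal M$ form the minimum spanning tree after contraction of $C$. Given $G_{1+u}$, the weights between $C$ and its complement are independent and identically distributed. Permuting their endpoints in $C$ permutes the entry nodes accordingly.

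(a) If $u\to\infty$, then whp all $s_i$ lie in $C$. Passing to subsequences, we may thus assume that $u$ is bounded. Put $\lambda_0=1+u$ and $\lambda_{j+1}=\lambda_j^{3/2}$, and stop when a large constant is exceeded. At the last level, the $s_i$ are their own entry nodes with probability arbitrarily close to one.

Write $u_j=\lambda_j-1$ and $C_j=C(\lambda_j)$. By (1) and the Fact, the $C_j$ are nested and satisfy $|C_j|\ge(1-\lambda_j^{-1.8})n$, except with probability $\sum_j\exp(-\Omega(u_j^3n))=o(1)$.

Condition on such a set $C_j$ being the unique largest component. Each edge leaving it belongs to $G_{\lambda_{j+1}}$ independently with probability $O(u_j/n)$. Outside $C_j$, the conditioning is a decreasing event. By Harris' inequality, any $t$ given outside edges belong to $G_{\lambda_{j+1}}$ with probability at most $(\lambda_{j+1}/n)^t$.

Put $\gamma=\lambda_j^{-0.3}=1-\Omega(u_j)$. In $G_{\lambda_{j+1}}$, the expected number of paths that start at a given node of $C_j$ and continue through $t$ outside nodes is $O(u_j\gamma^{t-1})$. The distances in $\mathcal M$ from the nodes of $C_{j+1}$ to $C_j$ therefore have expected sum $O(|C_j|/u_j)$. By (b), the part of $Q_i$ between these two levels has expected length $O(1/u_j)$ on the above event. These bounds sum to $O(1/u)$.

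If two distinct entry nodes at level $\lambda_{j+1}$ have the same entry node at level $\lambda_j$, they are joined in $G_{\lambda_{j+1}}$ by a path with at most one node in $C_j$. The same count gives $O(n/u_j)$ such paths in expectation. By (b), this happens with probability $O(1/(u_j^3n))$. These probabilities sum to $o(1)$.

(c) Put $J=1/\sqrt{u\delta}$. For every ordered pair $i\ne j$, take the first $\lfloor J\rfloor$ edges of the path in $\mathcal M$ from $s_i$ to $s_j$, or the whole path if it is shorter. By (a), whp these edges include all $Q_i$.

We use an isolation argument in the spirit of [5]. Condition on the $s_i$, on the edge set of $\mathcal M$, and on all weights outside $\mathcal M$. The weights $w_e$ of the tree edges are then independent and uniform on $[0,t_e]$, where $t_e$ is the least other weight in the fundamental cut of $e$. A spanning tree omitting $e$ has excess at least $t_e-w_e$.

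Every $t_e$ is at least the first level $t_*$ at which a cycle appears. Counting cycles gives $\Pr(t_*\le t)\le\sum_{j\ge3}t^j/(2j)$, so $1/t_*$ is bounded in probability. Some selected edge has $t_e-w_e\le\delta$ with conditional probability at most $r^2J\delta/t_*$. This tends to zero in probability, since $J\delta=\sqrt{\delta/u}\to0$. □

*Proof of Lemma 3.* Put $\lambda_j=1+j/H$. We show that the sets $C(\lambda_j)$, $1\le j\le L^3$, are nested and satisfy $|C(\lambda_j)|\ge(1-\lambda_{j-1}^{-2})n$.

For $\lambda_j$ below a large constant, apply (1) and the Fact with deviation $cn/H$, where $c>0$ is small. Then $\omega\ge ce^{L/2}$. Except with probability $\exp(-\Omega(e^L))$, the size bound holds and, for $j\ge2$, all other components are smaller than $C(\lambda_{j-1})$. This gives the nesting.

Now let $\lambda=\lambda_j$ be larger, and note that $\lambda\le L^2$. If $C(\lambda)$ misses more than $n/\lambda^2$ nodes, then some union of components has a size $i$ between $n/\lambda^2$ and $n/2$. This has probability at most
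$$\sum_{i\ge n/\lambda^2}(e\lambda^2)^ie^{-\lambda i/2}\le e^{-n/L^4}.$$
Otherwise, both the size bound and the nesting hold. The total failure probability is less than $e^{-L^4}$.

Let $\tau(v)$ be the first grid level $\lambda_j$, $j\ge1$, with $v\in C(\lambda_j)$, or infinity if there is none. Since $\lambda_{j+1}\le(1+2/H)\lambda_{j-1}$, these thresholds have the required properties. □
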